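\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Pd}{\mathsf{P}}

\begin{document}

\title{Optimal ordering without synchronisation in inventory models with exemptable ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we optimise, over all ordering policies, a multi-item inventory model with constant demands, linear holding costs and no shortages, in which a common ordering cost is waived whenever the price of an order reaches a threshold. The model had been solved only for synchronised orders. For any number of items, we prove that a cyclic optimal policy exists, that synchronisation multiplies the cost by at most $4/3$, a constant that cannot be lowered, and that the problem has a fully polynomial-time approximation scheme. When the ratio of holding cost to price takes two values, we determine the optimal cycles. Between consecutive moments at which the warehouse is empty, either there is a single order or the free and the paid orders follow a Christoffel word, and every such word is the only optimal pattern for some pair of items. Finally, when the items belong to different firms, we give an allocation of the optimal cost that is stable even though coalitions may use arbitrary policies.
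\end{abstract}

\section{Introduction}

Many suppliers ship an order free of charge if its price is high enough. A buyer whose order falls short can pay for the shipment, or can top up the order with goods that will not be needed until later. Topping up has two costs: the extra goods must be stored, and they are no longer available to top up later orders. The buyer must therefore decide which orders to make free, what to put in them and when to place them.

\citet{FGMM}, motivated by a distributor of electrical material, modelled this situation as the \emph{multi-item Economic Order Quantity (EOQ) problem with exemptable ordering costs}. They found the best policy under the assumption that all items are always ordered together and run out together, and they studied how to share its cost. We call such policies \emph{synchronised}. A synchronised policy never tops up an order with selected items, and the best one never needs to mix free and paid orders. Here we remove the assumption. We first recall some related work.

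\citet{Lee} added freight discounts to the single-item EOQ model, and \citet{Birbil} allowed general transportation costs. \citet{Hua} studied lot sizing and pricing with free shipping. \citet{Zhou09} considered a free shipping option for one item with random demand, and \citet{Zhou21} gave lower bounds and heuristics for several items. \citet{Speranza} shipped several products in capacitated vehicles at frequencies taken from a given set. \citet{AnilyTzur} treated capacitated vehicles over a finite horizon, with an algorithm that is polynomial for a fixed number of items. For the joint replenishment problem, in which ordering costs are never waived, \citet{Roundy} found policies within about $2\%$ of the optimum, and \citet{Segev} obtained an approximation scheme relative to all dynamic policies. On the cooperative side, \citet{Meca} introduced EOQ games and \citet{AnilyHaviv} studied joint replenishment games under power-of-two policies. As far as we know, the unrestricted optimum of the model of \citet{FGMM} has not been described or approximated before.

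When the ratio of holding cost to price takes two values, the optimal patterns turn out to be Christoffel words, the patterns that interleave two letters as evenly as possible \citep{Berstel}. Words of this kind are also optimal in the routing of customers to queues \citep{Hajek,Altman} and in the scheduling of costly observations \citep{Dance}. In those problems the decision epochs are given, whereas we choose the times and the quantities as well as the word. Our proof borrows from \citet{Aubry} the idea that optimal trajectories cannot cross.

We proceed as follows. Section 2 states the problem and explains how to fill orders of given times and prices. Section 3 deals with any number of items. There we prove the existence of a cyclic optimum (Theorem \ref{thm:exist}), obtain the sharp factor $4/3$ (Theorem \ref{thm:43}) and state the approximation scheme (Theorem \ref{thm:fptas}), whose proof is in the appendix. Section 4 solves the case of two ratios (Theorems \ref{thm:chr} and \ref{thm:all}). Section 5 shares the optimal cost among several firms, and Section 6 lists some open questions.

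\section{An EOQ problem with exemptable ordering costs and unrestricted orders}

A firm buys several divisible items from one supplier. Deliveries are immediate, storage is unlimited and shortages are forbidden. The data are:
\begin{itemize}
\item $N=\{1,\dots,n\}$, the set of items.
\item $d_i,h_i,c_i>0$, the demand rate, unit holding cost and unit price of item $i$.
\item $a>0$, the ordering cost.
\item $B>0$, the exemption threshold. An order is \emph{free} if its price is at least $B$. Otherwise it is \emph{paid}, and the cost $a$ is charged.
\end{itemize}
A \emph{policy} starts with an empty warehouse and places finitely many orders in each bounded interval, at arbitrary times and with arbitrary contents, so that no shortage occurs. Its cost is the lower limit of its ordering and holding costs per unit of time. We denote by $g$ the infimum of the costs of all policies.

Write $H_i=h_id_i$, $C_i=c_id_i$, $H=\sum_iH_i$ and $C=\sum_iC_i$. We call $\theta_i=h_i/c_i$ the \emph{holding rate} of item $i$, and number the items so that $\theta_1\ge\dots\ge\theta_n$. The best synchronised policy costs $g^s=\min\{\sqrt{2aH},\,BH/(2C)\}$ \citep{FGMM}. Put $\rho=(C/B)\sqrt{2a/H}$.

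Except in the examples and in Section 5, we measure goods by their price in multiples of $B$, and time in multiples of $B/C$. Then
\[
B=C=1,\qquad H=\sum_i\theta_iC_i,\qquad a=H\rho^2/2,\qquad g^s=H\min\{\rho,1/2\}.
\]

A \emph{cycle} consists of times $0=t_0<\dots<t_K=T$ and non-empty orders at $t_0,\dots,t_{K-1}$ that meet exactly the demand of $[0,T)$ without shortages. Let $Q_k$ be the price of order $k$, and put
\[
\tau_k=t_{k+1}-t_k,\qquad z_k=Q_0+\dots+Q_{k-1},\qquad x_k=z_k-t_k .
\]
Thus $x_k$ is the total stock just before $t_k$, and $x_0=x_K=0$. The cycle is \emph{optimal} if its cost per unit of time is $g$, and \emph{primitive} if $x_k>0$ for $0<k<K$. Every cycle is a concatenation of primitive cycles, and its average cost is a weighted mean of theirs. Since each item must last until the next order, the holding cost of a cycle is at least
\begin{equation}\label{eq:jit}
\frac H2\sum_k\tau_k^2\ \ge\ \frac{HT^2}{2K}.
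\end{equation}

We now fix increasing times and positive prices with $z_k\ge t_k$ and $z_K=T$, and look for the best contents of the orders. The principle that goods bought early should be those cheapest to hold is familiar from capacitated shipping \citep[see][]{AnilyTzur}, but we need an exact formula.

Let $W_i=C_1+\dots+C_i$. We view the demand as a continuum of \emph{layers} $v\in(0,1]$. The layers in $(W_{i-1},W_i]$ belong to item $i$ and have rate $\theta(v)=\theta_i$. Put $\nu_i=\theta_i-\theta_{i+1}\geq0$, where $\theta_{n+1}=0$, so that $\sum_i\nu_iW_i=H$. For $v\in[0,1]$ define
\[
I_v(t)=\max_{k\le l\le K}\{v(t_l-t)-(z_l-z_k)\}\qquad\text{if }t_{k-1}\le t<t_k .
\]
An index $k$ is a \emph{$v$-cut} if $z_k-vt_k\le z_l-vt_l$ for all $l>k$. Both $0$ and $K$ are $v$-cuts. Two consecutive $v$-cuts $k<l$ delimit a \emph{block} $G=\{k,\dots,l-1\}$, with length $L(G)=t_l-t_k$ and price $Q(G)=z_l-z_k$. The blocks form a partition $\mathcal P_v$ of the orders, which consists of singletons for $v=0$ and becomes coarser as $v$ grows. The minimum of $z_l-vt_l$ over $l\ge j$ is attained at the first $v$-cut $l\ge j$. Hence a block with first order $k$ satisfies
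\begin{equation}\label{eq:block}
0\le Q(G)-vL(G)\le Q_k .
\end{equation}

\begin{lemma}\label{lem:fill}
There are cycles with the given times and prices, and their least holding cost is
\begin{equation}\label{eq:fill}
\sum_i\nu_i\int_0^TI_{W_i}(t)\,dt=\frac12\int_0^1\theta(v)\sum_{G\in\mathcal P_v}L(G)^2\,dv .
\end{equation}
\end{lemma}
\begin{proof}
Let $t_{k-1}\le t<t_k$ and $l\geq k$. Between $t$ and $t_l$ the demand for items $1,\dots,i$ is $W_i(t_l-t)$, and at most $z_l-z_k$ is delivered. So their joint stock at time $t$ is at least $I_{W_i}(t)$. Multiplying by $\nu_i$ and adding shows that the left side of (\ref{eq:fill}) is a lower bound.

Now buy each layer $v$ at the first order of every block of $\mathcal P_v$, for the length of that block. The holding cost is the right side of (\ref{eq:fill}). The stock of layer $v$ at time $t$ is $t_l-t$, where $l$ is the first $v$-cut with $t_l>t$. This equals $\partial I_v(t)/\partial v$ for almost all $v$, and $I_0(t)=0$. So items $1,\dots,i$ have joint stock exactly $I_{W_i}(t)$. In particular the total stock is $I_1(t)=z_k-t$, which shows that the orders have the given prices.
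\end{proof}

\section{A problem with any number of items}

Cheap items may be carried across many orders, so longer and longer cycles might conceivably keep lowering the cost. The next lemma rules this out.

\begin{lemma}\label{lem:struct}
Take a primitive cycle with $K\ge2$ orders whose average cost is least among the cycles with at most $K$ orders.
\begin{itemize}
\item[(a)] If $Q_k\ne1$, every item contained in order $k$ has zero stock just before $t_{k+1}$, and so $Q_k\le\tau_k$.
\item[(b)] $Q_0=1$, $\tau_k<1$ for all $k$, and $T\le H/\theta_n$.
\end{itemize}
\end{lemma}
\begin{proof}
If (a) failed, a small amount of the item could be postponed to order $k+1$. This saves holding cost and makes no free order paid. Order $0$ contains every item and $x_1>0$, so (a) gives $Q_0=1$, and $\tau_0=1-x_1<1$.

Put $X_l(v)=\max_{j\ge l}\{v(t_j-t_l)-(z_j-z_l)\}\ge0$. Then
\[
\int_0^TI_v(t)\,dt=\sum_{l=0}^{K-1}\left(\frac{v\tau_l^2}2+\tau_lX_{l+1}(v)\right).
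\]
Fix $1\le k<K$ and delay orders $1,\dots,k$ by a small $\delta>0$, keeping all prices. This is feasible because the cycle is primitive. No $X_l(v)$ with $l\ge1$ increases, and $X_l(1)=x_l$ decreases by $\delta$ for $1\le l\le k$. By Lemma \ref{lem:fill}, the least holding cost changes by at most
\[
\delta\sum_i\nu_i\bigl(W_i\tau_0+X_1(W_i)-W_i\tau_k\bigr)-\delta\theta_nt_k+H\delta^2 .
\]
The function $v\tau_0+X_1(v)=I_v(0)$ is convex in $v$, vanishes at $v=0$ and equals $Q_0=1$ at $v=1$. So it is at most $v$. Since the cost cannot decrease, we obtain
\[
H\tau_k+\theta_nt_k\le H .
\]
Hence $\tau_k<1$. Taking $k=K-1$ and using $H\ge\theta_n$ gives $\theta_nT\le H$.
\end{proof}

For limiting arguments we use \emph{relaxed cycles}, in which times may coincide and orders may be empty. Each order is labelled $\F$, in which case its price must be at least $1$, or $\Pd$, in which case it is charged $a$. Deleting the empty orders and merging the simultaneous ones turns a relaxed cycle into a cycle of no greater cost.

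\begin{theorem}\label{thm:exist}
There is an optimal primitive cycle. Every optimal primitive cycle satisfies $Q_k\le1$ and $\tau_k\le1$ for all $k$, $T\le H/\theta_n$, and $K\le\bar K:=(1+2/\rho)H/\theta_n$. If all holding rates are equal, then $g=g^s$.
\end{theorem}
\begin{proof}
Fix the number of orders and the labels of a relaxed cycle. Its average cost is continuous in the times and quantities. The sublevel sets are compact, since (\ref{eq:jit}) bounds $T$ from above, and either $T\ge1$ or the average cost is at least $a/T$. So, for every $K'$, some cycle is best among those with at most $K'$ orders, and it can be taken primitive.

Any such primitive cycle satisfies $Q_k\le1$, $\tau_k\le1$ and $T\le H/\theta_n$. For $K\ge2$ this is Lemma \ref{lem:struct}, and for $K=1$ a length $T>1$ is worse than $T=1$. The cycle has at most $T$ free orders and at most $g^sT/a\le2T/\rho$ paid ones, so $K\le\bar K$. As $\bar K$ does not depend on $K'$, some primitive cycle attains the least average cost $g'$ of all cycles.

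Clearly $g\le g'$. Conversely, take a policy of finite cost $\gamma$, and $\eta\in(0,1)$. For arbitrarily large $T$, its cost on $[0,T]$ is at most $(\gamma+\eta)T$. At some time in $[(1-\eta)T,T]$ its total stock is then at most $M=(\gamma+\eta)/(\eta\theta_n)$. At that time raise the stock of each item $i$ to $C_iM/\min_jC_j$, and let it run out. This closes a cycle of length at least $(1-\eta)T$ at an extra cost independent of $T$. Hence $g'\le(\gamma+\eta)/(1-\eta)$ for every $\eta$, and $g'=g$.

Finally, equal rates give $T\le1$, whereas $K\ge2$ would give $T>Q_0=1$.
\end{proof}

We record a consequence for later use.
\begin{itemize}
\item[(R)] A relaxed cycle of average cost $g$ is a cycle, and its free orders are exactly those labelled $\F$.
\end{itemize}
Indeed, a charge could be saved if an order labelled $\Pd$ were empty, had price at least $1$, or were simultaneous with another order. Two simultaneous orders labelled $\F$ would give an optimal cycle with an order of price at least $2$.

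We next measure the loss caused by synchronisation when the rates differ.

\begin{theorem}\label{thm:43}
If $\rho\ge1$, then $g=g^s$. If $\rho\le1$, then $g\ge H(\rho-\rho^2/2)$. Consequently $g^s\le\frac43g$. The constant $\frac43$ cannot be lowered, even for two items.
\end{theorem}
\begin{proof}
Suppose a cycle places $\mu$ orders per unit of time, of which $f$ are free. Then $f\le1$, and by (\ref{eq:jit}) its average cost is at least
\begin{equation}\label{eq:lb}
a(\mu-f)+\frac H{2\mu}=H\left(\rho-\frac{\rho^2}2+\frac{\rho^2}2(1-f)+\frac{(\rho\mu-1)^2}{2\mu}\right).
\end{equation}
This gives the lower bound. For $\rho=1$ it reads $g\ge H/2=g^s$, and the same follows for $\rho>1$ because $g$ is non-decreasing in $a$. On $(0,1]$ the ratio $\min\{\rho,1/2\}/(\rho-\rho^2/2)$ has its maximum $4/3$ at $\rho=1/2$.

For sharpness, let $\Pi(\varepsilon,\rho)$ be the two-item problem with $C_1=\varepsilon$, $C_2=1-\varepsilon$, $\theta_2=\varepsilon$ and $H=1$. Given integers $0<p<r$, place $r$ equally spaced orders in a cycle of length $T=p/(1-\varepsilon)$. Each order covers item 1 until the next one, and each of the first $p$ also contains one unit of item 2. There are no shortages, and the average cost is at most $a(r-p)/T+T/(2r)+\varepsilon p$. Taking $p/r$ close to $\rho_0$, we conclude that in these problems
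\begin{equation}\label{eq:limit}
g\longrightarrow\rho_0-\rho_0^2/2\qquad\text{as }\varepsilon\to0\text{ and }\rho\to\rho_0\in(0,1).
\end{equation}
For $\rho_0=1/2$ this gives $g^s/g\to4/3$.
\end{proof}

\begin{example}\label{ex:data}
The following items come from the nine-item example of \citet{FGMM}, where $a=2\,000$, $B=200\,000$ and time is measured in months.
\[
\begin{array}{c|rrrrr}
\text{Item}&1&4&7&8&9\\\hline
d&37&230&423&459&429\\
h&0.48&0.09&0.29&0.26&0.29\\
c&58.61&99.45&9.93&2.34&1.44
\end{array}
\]
For items 4, 7, 8 and 9, the best synchronised policy costs $1\,244.38$ per month. Instead, order item 4 every $7.75$ months and the other three every $3.875$ months. The orders containing item 4 have price $200\,101.94$ and are free. The monthly cost falls to $1\,048.22$, a saving of $15.8\%$.
\end{example}

We shall see in Section 4 that optimal cycles may need arbitrarily many orders. Nevertheless, cycles whose number of orders is bounded independently of the data come arbitrarily close to the optimum, and they can be computed in polynomial time. The proof is longer than the others and is given in the appendix.

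\begin{theorem}\label{thm:fptas}
For every problem and every $\varepsilon\in(0,1)$ there is a cycle with $O(\varepsilon^{-9})$ orders and average cost at most $(1+\varepsilon)g$, where the implied constant is absolute. For rational data, such a cycle can be computed in time polynomial in the size of the data and in $1/\varepsilon$.
\end{theorem}

\section{A problem with two holding rates}

In this section the holding rates take exactly two values, as when some goods need special storage and the rest do not. Items with the same rate can be merged into one, since any order of the merged item can be split in proportion to the $C_i$. So we assume that $n=2$ and $\theta_1>\theta_2$, and write $u=C_2$. Note that $0<u<1$ and $H>\theta_2$.

The \emph{word} of a cycle lists its orders, with $\F$ for free and $\Pd$ for paid.

\begin{definition}
Let $p$ and $q$ be coprime positive integers. The Christoffel word of type $(p,q)$ has $p+q$ letters, numbered from $0$. Letter $k$ is $\F$ if the remainder of $kq$ modulo $p+q$ is less than $p$, and $\Pd$ otherwise.
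\end{definition}

For instance, the types $(1,1)$, $(3,2)$ and $(2,5)$ give $\mathsf{FP}$, $\mathsf{FFPFP}$ and $\mathsf{FPPFPPP}$.

\begin{theorem}\label{thm:chr}
With two holding rates, take an optimal primitive cycle with more than one order, and let it have $p$ free and $q$ paid orders. Then $p$ and $q$ are positive and coprime, and its word is the Christoffel word of type $(p,q)$. The free orders are those placed at the $p$ lowest stock levels, and their price is exactly $B$. Item 1 runs out just before every order, and no paid order, except possibly the last, contains item 2.
\end{theorem}

We start with the contents of the orders. Suppose item 1 is in stock just before order $k$. If item 2 is also in stock, we can delay the order. If it is not, order $k$ contains item 2, and we can exchange a little of it for item 1 from the last earlier order that contains item 1. Both changes keep the prices and lower the cost. So item 1 always runs out, and $x_k$ is the stock of item 2.

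Accordingly, we describe an order as a \emph{move} $(x,\tau,y)$, with source $x\ge0$, length $\tau>0$ and target $y\ge0$. The move buys $C_1\tau$ of item 1 and $y-x+u\tau$ of item 2. We allow two types:
\begin{itemize}
\item An $\F$-move has $\tau<1$ and $y=x+1-\tau$. It costs $H\tau^2/2+\theta_2\tau y$.
\item A $\Pd$-move has $y\ge x-u\tau$. It costs $a+H\tau^2/2+\theta_2\tau y$.
\end{itemize}
By Lemma \ref{lem:struct}, in a cycle as in Theorem \ref{thm:chr} the free orders are $\F$-moves and the paid orders are $\Pd$-moves with $y=(x-u\tau)^+$. The former raise the stock and the latter lower it. The first move has type $\F$ and the last has type $\Pd$.

Conversely, a closed walk of moves becomes a cycle when we subtract its least source from all sources and targets. This gives:
\begin{itemize}
\item[(W)] A closed walk costs at least $g$ times its length, and strictly more if it does not visit $0$.
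\end{itemize}

\begin{lemma}\label{lem:cross}
Let $\mathcal M$ be the collection of moves of finitely many optimal primitive cycles, each with more than one order, repetitions being allowed. Then, in $\mathcal M$:
\begin{itemize}
\item[(i)] If $(x,\tau,y)$ and $(x',\tau',y')$ have the same type and $x<x'$, then $y\le y'$.
\item[(ii)] No $\Pd$-move has a smaller source than an $\F$-move.
\item[(iii)] No $\Pd$-move has a larger target than an $\F$-move.
\end{itemize}
\end{lemma}
\begin{proof}
Each replacement below preserves the total length, and leaves every number occurring equally often as a source and as a target. The new collection therefore splits into closed walks, and by (W) it cannot cost less than $\mathcal M$.

First consider two consecutive moves of a cycle, of types $\F$ and $\Pd$:
\begin{equation}\label{eq:pair}
(x,\sigma,x+e),\quad(x+e,\tau,y),\qquad\text{where }e=1-\sigma>0.
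\end{equation}
We claim that
\begin{equation}\label{eq:late}
x<u\tau .
\end{equation}
Otherwise $y=x+e-u\tau$, and we can use instead the $\Pd$-move $(x,\tau,x-u\tau)$ and the $\F$-move $(x-u\tau,\sigma,y)$. The cost changes by $-\theta_2\tau(e+u\sigma)<0$.

(i) Suppose $y>y'$. For $\F$-moves, exchange the targets. The new lengths lie between the old ones, and the cost changes by $-(H-\theta_2)(x'-x)(y-y')<0$. For $\Pd$-moves, put $\delta=(x'-x)/u$. Since $y>0$ we have $u\tau=x-y$, so $\tau'-\tau-\delta\ge(y-y')/u$. Use instead the $\Pd$-moves $(x',\tau+\delta,y)$ and $(x,\tau'-\delta,y')$. The cost changes by
\[
-H\delta(\tau'-\tau-\delta)+\theta_2\delta(y-y')<0 .
\]

(ii) Suppose a $\Pd$-move $(x',\tau',y')$ and an $\F$-move with source $x$ satisfy $x'<x$. Passing to the last move of its run of consecutive $\F$-moves, we may assume that the $\F$-move begins a pair (\ref{eq:pair}). Put $\delta=((x-y')/u-\tau')^+$, so that $u\delta\le x-x'$. If $\delta>0$, then (\ref{eq:late}) gives $\tau-\tau'-\delta>y'/u$. Replace the three moves by the $\F$-move $(x',\sigma,x'+e)$ and the $\Pd$-moves $(x'+e,\tau-\delta,y)$ and $(x,\tau'+\delta,y')$. The cost changes by
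\[
-\theta_2\sigma(x-x')-H\delta(\tau-\tau'-\delta)+\theta_2\delta(y'-y)<0 .
\]

(iii) Suppose an $\F$-move $(x',\sigma',y')$ and a $\Pd$-move with target $y$ satisfy $y>y'$. Passing to the first move of its run, we may assume that the $\Pd$-move ends a pair (\ref{eq:pair}). Since $y>0$, (\ref{eq:late}) gives $y=x+e-u\tau<e$. Put $\delta=y-y'$ and $D=\sigma'-\sigma-\delta=x'+e-y>0$. Replace the three moves by the $\F$-moves $(x,\sigma+\delta,x+e-\delta)$ and $(x',\sigma'-\delta,y)$, whose lengths lie between $\sigma$ and $\sigma'$, and the $\Pd$-move $(x+e-\delta,\tau,y')$. The cost changes by
\[
-(H-\theta_2)\delta D-\theta_2\delta(1-u)\tau<0 .
\]
Each case contradicts (W).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chr}]
Let $\mathcal M$ be as in Lemma \ref{lem:cross}, with $p'$ moves of type $\F$ and $q'$ of type $\Pd$, and put $r'=p'+q'$. Number the $\F$-moves $0,\dots,p'-1$ and the $\Pd$-moves $p',\dots,r'-1$, sorting each group by source and breaking ties by target. By (ii), the sources satisfy $\xi_0\le\dots\le\xi_{r'-1}$. By (i) and (iii), the targets are non-decreasing along the list $p',\dots,r'-1,0,\dots,p'-1$. The targets are a rearrangement of the sources, so
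\begin{equation}\label{eq:rot}
\text{move $i$ has target }\xi_{(i+q')\bmod r'} .
\end{equation}

Now let $\mathcal M$ consist of the given cycle alone. Its sources are distinct, since otherwise it would split into two closed walks, one of them avoiding $0$, against (W). By (\ref{eq:rot}), order $k$ is move number $kq\bmod(p+q)$. Every move occurs, so $p$ and $q$ are coprime. Order $k$ is free exactly when its number is less than $p$, that is, when its source is one of the $p$ lowest. The remaining statements were proved above.
\end{proof}

No word can be removed from this description.

\begin{theorem}\label{thm:all}
For all coprime positive integers $p$ and $q$, there are two items, a threshold $B$ and a non-empty open interval of ordering costs $a$ for which every optimal primitive cycle has the Christoffel word of type $(p,q)$.
\end{theorem}
\begin{proof}
Put $r=p+q$, $\eta=1/(4r^2)$ and $A=[p/r-2\eta,\,p/r+2\eta]\subset(0,1)$. We call $f/\mu$, the proportion of free orders in a cycle, its \emph{share}. By (\ref{eq:lb}) and (\ref{eq:limit}), the optimal cycles of $\Pi(\varepsilon,\rho)$ have $f\to1$ and $\mu\to1/\rho_0$ when $\varepsilon\to0$ and $\rho\to\rho_0\in A$. As $A$ is compact, we can fix $\varepsilon$ so that, for every $\rho\in A$, all optimal shares are within $\eta$ of $\rho$. They then differ from $p/r$ by less than $1/r^2$. So an optimal cycle whose share is not $p/r$ has more than $r$ orders.

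Let $A_-$ and $A_+$ be the sets of $\rho\in A$ for which some optimal primitive cycle has a share below and above $p/r$, respectively. Each contains an endpoint of $A$. Each is also closed. Indeed, along a convergent sequence of values of $\rho$, Theorem \ref{thm:exist} lets us pass to a subsequence of cycles that have a common word and converge to a relaxed cycle. Since $g$ is continuous in $a$, (R) shows that the limit is an optimal cycle with that word. One of its primitive components has its share strictly on the same side of $p/r$.

Suppose some $\rho$ lies in both sets. Take $\alpha\geq1$ copies of one cycle and $\beta\geq1$ copies of the other so that the overall share is $p/r$, and let $\mathcal M$ be their moves. In (\ref{eq:rot}), the map $i\mapsto i+q'$ modulo $r'$ has $r'/r$ orbits, and each of them is a closed walk. By (W) each visits $0$. Exactly $\alpha+\beta$ moves have source $0$, so $r'\le(\alpha+\beta)r$. This is impossible, because both cycles have more than $r$ orders.

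As $A$ is connected, some open interval in $A$ meets neither set. There every optimal primitive cycle has share $p/r$, and Theorem \ref{thm:chr} identifies its word.
\end{proof}

The description also yields an exact method, although $\bar K$ depends on the values of the data.

\begin{corollary}
With two holding rates, an optimal cycle can be found by solving $O(\bar K^2)$ linear systems, with at most $\bar K$ unknowns each, and as many equations of degree at most two.
\end{corollary}
\begin{proof}
Fix a Christoffel word with $K\le\bar K$ letters, and decide whether the last order contains item 2. Take as variables $x_1,\dots,x_{K-1}$ and, if it does, $\tau_{K-1}$. The lengths of the moves are affine in these variables, so $T$ is affine and the total cost $\Gamma$ is quadratic. We have $\Gamma-gT\ge0$ on the bounded open region defined by $x_k>0$, $0<\tau_k<1$ and, where applicable, $u\tau_{K-1}>x_{K-1}$.

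If $g<g^s$, choose an optimal primitive cycle with the fewest orders and then the fewest variables. It is a zero of $\Gamma-gT$ in its region. If the Hessian of $\Gamma$ were singular, $\Gamma-gT$ would vanish along a line, and hence at a boundary point. By (R) and Lemma \ref{lem:struct}, that point is an optimal cycle which is not primitive or needs one variable less, against our choice. So the Hessian is positive definite and the minimiser of $\Gamma-\gamma T$ is affine in $\gamma$. The minimum value is a polynomial in $\gamma$ of degree at most two, which vanishes at $g$ with derivative $-T\neq0$. It remains to compare the feasible cycles given by such roots with the best synchronised one.
\end{proof}

\section{A problem with cooperating firms}

We return to the original units and suppose that each item belongs to a different firm. Let $c^*(S)$ be the optimal cost, over all policies, for the items of a coalition $S$, and put $H(S)=\sum_{i\in S}H_i$. The \emph{core} of $(N,c^*)$ consists of the divisions of $c^*(N)$ that charge no coalition $S$ more than $c^*(S)$.

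The hd-proportional rule of \citet{FGMM} divides the synchronised cost in proportion to the $H_i$. They proved that no coalition can improve on it with a synchronised policy. Other policies can do so.

\begin{example}
For the five items of Example \ref{ex:data}, that rule charges $1\,216.78$ per month to the coalition $\{4,7,8,9\}$. By leaving, this coalition can reduce its cost to $1\,048.22$ or less.
\end{example}

Stability is restored when the same proportions are applied to the unrestricted optimum.

\begin{proposition}
If $\emptyset\ne S\subseteq S'\subseteq N$, then $c^*(S')/H(S')\le c^*(S)/H(S)$. In particular, the allocation $(H_i\,c^*(N)/H)_{i\in N}$ belongs to the core of $(N,c^*)$.
\end{proposition}
\begin{proof}
Take an optimal cycle for $S$ and put $\lambda=\sum_k\tau_k^2/(2T)$. By (\ref{eq:jit}), $c^*(S)\ge\lambda H(S)$. Add to each order the demand of $S'\setminus S$ until the next order. Free orders remain free, so
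\[
c^*(S')\le c^*(S)+\lambda H(S'\setminus S)\le c^*(S)\,H(S')/H(S).
\]
Taking $S'=N$ gives the core inequalities.
\end{proof}

If a firm owns several items, it pays the sum of their shares, and the core inequalities still hold. If the firms use the cycle of Theorem \ref{thm:fptas} and divide its cost in the same proportions, no coalition $S$ pays more than $(1+\varepsilon)c^*(S)$.

\section{Concluding remarks and further research}

We have studied the multi-item EOQ problem with exemptable ordering costs with no restriction on the policies. First, we showed that a cyclic optimum always exists. Synchronisation is optimal when holding costs are proportional to prices or when $\rho\ge1$, and otherwise it can add up to one third to the cost. Second, we gave a fully polynomial-time approximation scheme for any number of items. Third, for two holding rates, we proved that the patterns of optimal primitive cycles with several orders are exactly the Christoffel words. Fourth, we allocated the optimal cost in a stable way.

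Several questions remain. The proof of Theorem \ref{thm:chr} uses that one number describes the stock before each order, and we make no claim about the optimal words for three or more rates. We do not know whether the exact optimum can be computed in polynomial time. The exponents of our approximation scheme are large, and a practical version would be useful. Finally, the item-dependent ordering costs and bounded order sizes proposed by \citet{FGMM} lie outside our model.

\section*{Appendix}

We prove Theorem \ref{thm:fptas}. We describe policies by forests, in which the sequence of the orders is forgotten. We then thin a good forest until it is short, and search the short forests by dynamic programming.

Fix an integer $m\ge5$ and put $J=m^2$. All constants in $O(\cdot)$ are absolute. It suffices to find a cycle with at most $m^9$ orders and average cost $(1+O(1/m))g$. By Theorem \ref{thm:43}, the best synchronised cycle will do unless $1/m\le\rho\le1$. So we assume these inequalities, which imply
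\begin{equation}\label{eq:ag}
a\le g\le2ma .
\end{equation}
For $j=1,\dots,J$, let $\omega_j$ be the integral of $\theta(v)$ over $((j-1)/J,\,j/J]$.

\begin{definition}
Trees and forests have a length $L$, a cost $\kappa$ and a need $b$, defined as follows.
\begin{itemize}
\item A tree of height $0$ is a single order of any length $L>0$. It is labelled $\F$, with $\kappa=0$ and $b=1$, or $\Pd$, with $\kappa=a$ and $b=0$.
\item A forest of height $j$ is a finite collection of trees of height $j$. Its $L$, $\kappa$ and $b$ are the sums of theirs.
\item A tree $G$ of height $j\in\{1,\dots,J\}$ joins the trees of a non-empty forest $\mathcal E$ of height $j-1$, called its children, and has
\[
L(G)=L(\mathcal E),\qquad\kappa(G)=\kappa(\mathcal E)+\omega_jL(G)^2/2,\qquad b(G)=\bigl(b(\mathcal E)-L(G)/J\bigr)^+ .
\]
\end{itemize}
For a non-empty forest of height $J$ we put $\Psi=(\kappa+2mab)/L$.
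\end{definition}

\begin{lemma}\label{lem:real}
From a non-empty forest of height $J$ one can construct a cycle, with no more orders than the forest, whose average cost is at most $(1+1/m)\Psi$.
\end{lemma}
\begin{proof}
We let $v$ grow from $0$ to $1$ and maintain a partition of the orders into lists, initially singletons. The first order of each list, its \emph{head}, buys layer $v$ for the total length of the list. An order is \emph{open} if it is labelled $\F$ and its price so far is below $1$.

Stage $j$ runs from $v=(j-1)/J$ to $v=j/J$. During this stage, whenever a subtree of height $j$ contains one list with an open head and another with a non-open head, we append the second list to the first. Each list then stays within one subtree of height $j$, and every open order is a head. Moreover, while such a subtree $G$ contains an open order, all its heads are open. The total amount by which its open orders fall short of $1$ thus decreases at rate $L(G)$ until it vanishes. By induction, this shortfall is $b(G)$ at the end of stage $j$.

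Finally, concatenate all lists, and let each order be followed by a time interval of its length. Every list ever formed is a run of consecutive orders that starts with its head. So there are no shortages, and the holding costs plus the charges of the orders labelled $\Pd$ are at most $\kappa$.

Now multiply all times and quantities by $1+1/m$. An order labelled $\F$ becomes free unless its shortfall exceeded $1/(m+1)$, and at most $(m+1)b\le2mb$ orders do so. We pay for these, and drop any empty orders. The total cost is at most $(1+1/m)^2(\kappa+2mab)$ and the length is $(1+1/m)L$.
\end{proof}

\begin{lemma}\label{lem:tree}
There is a tree of height $J$ with $\Psi\le(1+2/m)g$ in which every order has length at most $1$ and every subtree has need at most $1$.
\end{lemma}
\begin{proof}
Take an optimal primitive cycle. Give order $k$ the length $\tau_k\le1$, and label it according to whether it is free or paid. For $j\ge1$, let the trees of height $j$ be the blocks of $\mathcal P_{(j-1)/J}$. This partition refines $\mathcal P_v$ for $v\ge(j-1)/J$. So, by Lemma \ref{lem:fill}, the resulting forest has $\kappa\le gT$. Induction on $j$, using the first inequality in (\ref{eq:block}), shows that a tree $G$ of height $j\geq1$ satisfies
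\[
b(G)\le Q(G)-\frac{j-1}J\,L(G).
\]
The right side is at most $1$, by (\ref{eq:block}) and Theorem \ref{thm:exist}. Adding over the trees of height $J$ gives $b\le T/J$. Hence the forest has $\Psi\le g+2a/m\le(1+2/m)g$, and so does one of its trees.
\end{proof}

We call a tree \emph{long} if its length is at least $J$, and \emph{short} otherwise.

\begin{lemma}\label{lem:thin}
Let $G$ be a long subtree, of height $j$, of the tree in Lemma \ref{lem:tree}, and let $s>0$. There are a number $\phi$ with $s/2\le\phi L(G)\le s$ and a possibly empty forest $\mathcal E$ of height $j$ such that
\[
\phi L(G)-3jJ\le L(\mathcal E)\le\phi L(G),\qquad\kappa(\mathcal E)\le\phi\kappa(G),\qquad b(\mathcal E)\le s/J+4jJ .
\]
\end{lemma}
\begin{proof}
We use induction on $j$, noting that no tree of height $0$ is long. If $L(G)\le s$, take $\phi=\lfloor s/L(G)\rfloor$ copies of $G$. Their need is at most $\phi\le s/J$. So assume $L(G)>s$.

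If $G$ has no long child, put $\phi=s/L(G)$ and $\mathcal E'=\emptyset$. Otherwise, let $L'$ and $\kappa'$ be the total length and cost of its long children, and let $G'$ be a long child with the least ratio $\kappa/L$. Apply the induction hypothesis to $G'$, with $sL'/L(G)$ in place of $s$, to obtain $\phi'$ and $\mathcal E'$. Put $\phi=\phi'L(G')/L'$. Then $s/2\le\phi L(G)\le s$ and
\[
\phi L'-3(j-1)J\le L(\mathcal E')\le\phi L',\qquad\kappa(\mathcal E')\le\phi\kappa',\qquad b(\mathcal E')\le s/J+4(j-1)J .
\]

In both cases $\phi<1$. Consider the weightings of the short children by numbers in $[0,1]$ that give exactly the fraction $\phi$ of their total length, cost and need. They form a non-empty polytope, and a vertex of it has at most three fractional weights. Let $\mathcal E''$ consist of the children of weight $1$ at a vertex. Discarding the fractional ones loses a length of at most $3J$.

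Let $\mathcal E$ be the tree whose children are those in $\mathcal E'$ and $\mathcal E''$, or the empty forest if there are none. The bounds on $L(\mathcal E)$ follow by addition. The bound on $\kappa(\mathcal E)$ follows from $L(\mathcal E)^2\le\phi L(G)^2$. Finally,
\[
b(\mathcal E)\le\bigl(b(\mathcal E')+b(\mathcal E'')-\phi L(G)/J+3j\bigr)^+\le b(\mathcal E')+\phi\,b(G)+3j\le s/J+4jJ ,
\]
because $b(G)\le1$ and $j\le J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fptas}]
Let $G$ be the tree of Lemma \ref{lem:tree}. If $L(G)>m^6$, apply Lemma \ref{lem:thin} with $s=m^6$. The resulting forest has
\[
m^6\ge L\ge(1-6/m^2)\,\phi L(G)\ge m^6/3,\qquad b\le5m^4 ,
\]
and so $\Psi\le\Psi(G)/(1-6/m^2)+30a/m$. By (\ref{eq:ag}), in either case there is a forest of height $J$ with $L\le m^6$ and $\Psi\le(1+O(1/m))g$.

This forest has at most $L+b$ orders labelled $\F$ and at most $\kappa/a$ labelled $\Pd$. Their total number is thus at most $L(1+\Psi/a)=O(mL)$, by (\ref{eq:ag}). Round the length of each order down to a multiple of $m^{-3}$, and delete the orders and subtrees of length zero. The total length falls by some $\Delta=O(L/m^2)$, and the cost does not increase. The need increases by at most $\Delta/J$ at each height, and so by at most $\Delta$ in all. Since $2ma\Delta/L=O(g/m)$, we still have $\Psi\le(1+O(1/m))g$.

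It remains to minimise $\Psi$ over the forests with $L\le m^6$ whose orders have lengths in $m^{-3}\mathbb Z$. They have at most $m^9$ orders, and all their needs are multiples of $m^{-5}$ in $[0,m^9]$. So there are polynomially many pairs $(L,b)$. For each height and each pair we tabulate the least cost of a tree and the least cost of a forest. The table for trees of height $j$ follows, by definition, from that for forests of height $j-1$. The table for forests of height $j$ is filled in increasing order of $L$, since a non-empty forest is a tree or a union of two forests of smaller length. The data enter only through $a$ and the $\omega_j$.

We apply Lemma \ref{lem:real} to a best forest. That construction has $J$ stages and fewer than $m^9$ appending steps, and its numbers have polynomial size. Indeed, at level $v$ a list of length $L$ has total price $vL$, and an order ceases to be a head either with price $1$ or at the start of a stage. By induction, the price of every order that is not a head is a multiple of $m^{-5}$, and this determines the level at which a head reaches price $1$. Choosing $m$ to be a sufficiently large constant multiple of $\lceil1/\varepsilon\rceil$ completes the proof.
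\end{proof}

\end{document}
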